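# Optimal complexity of Newton-type and higher-order methods for split variational inequality problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case, dimension-free number of derivative evaluations needed to solve a split variational inequality problem. Both mappings are monotone and have $L$-Lipschitz derivatives of order $p-1\ge1$, the linear operator has norm at most one, and a solution lies within distance $R$ of the starting point. Only oracle calls are counted; subproblems built from Taylor polynomials are solved exactly and are not charged. For $\varepsilon$ small compared with $LR^p$ and $\delta$ small compared with $R$, solving both inequalities to accuracy $\varepsilon$ with coupling error $\delta$ takes
$$\Theta\Big(\big(LR^{p+1}/(\varepsilon\delta)\big)^{2/(3p-1)}\Big)$$
calls. A strongly convergent deterministic method attains this bound, and no randomized method improves on it. For $k$-Lipschitz mappings, finding one point with residual $\varepsilon$ has optimal order $\varepsilon^{-4/(3p-1)}$ as $\varepsilon\to0$, which is $\varepsilon^{-4/5}$ for Newton-type methods. In contrast with a single variational inequality, the dependence on $k$ cannot be removed. As applications, we treat fixed point constraints, methods using Jacobian-vector products, and the split minimization problem.

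**MSC:** 47J20; 47H05; 65K15; 90C60

**Keywords:** split variational inequality problem; monotone mapping; Newton-type method; oracle complexity; strong convergence; split minimization problem

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H_1$, and let $f:C\to H_1$. The variational inequality problem asks for $x^*\in C$ with
$$\langle f(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.$$
Its solution set is written $\mathrm{VI}(C,f)$. For monotone Lipschitz $f$, the standard solver is Korpelevich's extragradient method [1].

The split feasibility problem of Censor and Elfving [2] involves a closed convex subset $Q$ of a second space $H_2$ and a bounded linear operator $A:H_1\to H_2$. One looks for $x^*\in C$ with $Ax^*\in Q$, for instance by Byrne's $CQ$ algorithm [3]. Censor, Gibali and Reich [4] joined the two problems in the split variational inequality problem (SVIP): find a point of
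$$\Gamma=\{x\in\mathrm{VI}(C,f):Ax\in\mathrm{VI}(Q,g)\}.\tag{1.1}$$
Tian and Jiang solved it by alternating a $CQ$-type step with an extragradient step.

**Theorem 1.1** ([5]) *Suppose that $A\ne0$, $f$ is monotone and $k$-Lipschitz, $g:H_2\to H_2$ is inverse strongly monotone, and $\Gamma\neq\emptyset$. Put $T=P_Q(I-\nu g)$ with $\nu>0$ small enough. If $\gamma_n$ and $\lambda_n$ stay in compact subsets of $(0,1/\|A\|^2)$ and $(0,1/k)$, then the iteration*
$$y_n=P_C(x_n-\gamma_nA^*(I-T)Ax_n),\quad t_n=P_C(y_n-\lambda_nf(y_n)),\quad x_{n+1}=P_C(y_n-\lambda_nf(t_n))$$
*converges weakly to a point of $\Gamma$ from every $x_1\in C$.*

The Fejér estimates behind such theorems yield a residual $\varepsilon$ within $O(\varepsilon^{-2})$ steps. For a single variational inequality, derivatives give large gains, as Monteiro and Svaiter showed [6]. The optimal exponent was found in 2026 [7–9]. Up to logarithmic factors, a method of order $p$ needs $(LR^p/\varepsilon)^{2/(3p-1)}$ calls, whatever the Lipschitz constant of the mapping itself. We know of no corresponding result for the SVIP.

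In this paper we obtain matching upper and lower bounds for the SVIP for every $p\ge2$. The tolerance $\varepsilon$ for the inequalities and the tolerance $\delta$ for the linear coupling enter through their product. The main new tool is Lemma 3.5. It shows that one extra scalar equation and a very small smooth bump force any method to locate the zero of an arbitrary Lipschitz, cocoercive mapping with strong monotonicity modulus of order $\varepsilon\delta/R^2$.

Several ingredients are due to others. Product spaces were used for the SVIP in [4]. The exponent $2/(3p-1)$ for one mapping belongs to [7–9]; we include a short proof of the version that we need. Its inner step follows [6, 10], and bounding the total cost of the inner loops follows Kovalev and Gasnikov [11]. The chain in Theorem 3.6 is a variant of those in [9, 12, 13]. For a single convex function, the exponent $2/(3p+1)$ that appears in Section 4 is known from [11, 14, 15].

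## 2 Preliminaries

We write $P_C$ for the metric projection onto $C$ and $N_Cx$ for the normal cone at $x\in C$. A mapping $G$ is $\mu$-strongly monotone if $\langle Gu-Gv,u-v\rangle\ge\mu\|u-v\|^2$. It is $\nu$-inverse strongly monotone ($\nu$-ism, or cocoercive) if the same inner product is at least $\nu\|Gu-Gv\|^2$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $p$.

**Lemma 2.1** ([16]) *If $G$ is continuous and monotone on a nonempty closed convex set $\Omega$, then $G+N_\Omega$ is maximal monotone. If $G$ is also strongly monotone, then $\mathrm{VI}(\Omega,G)$ is a singleton.*

**Lemma 2.2** ([17, Chapter 23]) *Let $M$ be maximal monotone with $0\in Mz^*$, and fix $\bar z$. For $\mu>0$, the mapping $M_\mu=M+\mu(I-\bar z)$ has a unique zero $z_\mu$. Both $\|z_\mu-\bar z\|$ and $\|z_\mu-z^*\|$ are at most $\|z^*-\bar z\|$. As $\mu\downarrow0$, $z_\mu$ converges strongly to a zero of $M$.*

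**Definition 2.3** Let $p\ge2$ be an integer, $L,R>0$ and $k\in(0,\infty]$. The class $\mathcal P(p,L,k,R)$ consists of the problems (1.1), with a starting point $\bar x\in C$, such that:

(i) $\|A\|\le1$, and $\Gamma$ contains a point $x^*$ with $\|x^*-\bar x\|\le R$;

(ii) $f$ and $g$ are monotone and $k$-Lipschitz on $C$ and $Q$, where $k=\infty$ imposes no Lipschitz bound;

(iii) $f$ and $g$ are of class $C^{p-1}$ near $C$ and $Q$, and $D^{p-1}f$ and $D^{p-1}g$ are $L$-Lipschitz on $C$ and $Q$.

A method knows $C,Q,A,\bar x$ and the constants. A *call* at $(x,y)\in C\times Q$ returns the derivatives of orders $0,\dots,p-1$ of $f$ at $x$ and of $g$ at $y$. All other work is free. A randomized method must succeed with probability at least $1/2$ on each problem.

**Definition 2.4** A pair $(x,y)\in C\times Q$ is an *$(\varepsilon,\delta)$-solution* if
$$\operatorname{dist}(0,f(x)+N_Cx)\le\varepsilon,\qquad\operatorname{dist}(0,g(y)+N_Qy)\le\varepsilon,\qquad\|Ax-y\|\le\delta .$$

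Fix $\kappa>0$. For $z=(x,y)$ put
$$\Omega=C\times Q,\quad F(z)=(f(x),g(y)),\quad Kz=\kappa(A^*(Ax-y),\,y-Ax),\quad M=F+K+N_\Omega .$$
By Lemma 2.1, $M$ is maximal monotone. Set $\bar z=(\bar x,P_QA\bar x)$ and $z^*=(x^*,Ax^*)$. Then $0\in Mz^*$ and $\|z^*-\bar z\|\le\sqrt2R$. We use $M_\mu$ and $z_\mu$ as in Lemma 2.2, with $M_0=M$.

**Lemma 2.5** *If $z=(x,y)$ and $w\in Mz$, then $\kappa\|Ax-y\|^2\le\langle w,z-z^*\rangle$, and both distances in Definition 2.4 are at most $\|w\|+\kappa\|Ax-y\|$. In particular, $M^{-1}0=\{(x,Ax):x\in\Gamma\}$.*

*Proof* We have $w-Kz\in(F+N_\Omega)z$ and $0\in(F+N_\Omega)z^*$. Monotonicity gives $\langle w,z-z^*\rangle\ge\langle Kz,z-z^*\rangle=\kappa\|Ax-y\|^2$. Each component of $Kz$ has norm at most $\kappa\|Ax-y\|$, which gives the other assertions. □

Let $F_u$ be the Taylor polynomial of $F$ of degree $p-1$ at $u\in\Omega$, and let $\Omega(u,r)=\{z\in\Omega:\|z-u\|\le r\}$. By Taylor's formula, on $\Omega(u,r)$,
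$$\|F-F_u\|\le Lr^p/p!\quad\text{and}\quad F-F_u\ \text{is }Lr^{p-1}\text{-Lipschitz}.\tag{2.1}$$
When $k<\infty$, (2.1) also holds with $p=1$ and $L=k$. Lemmas 3.2 and 3.3 and Theorem 3.4 include this case.

## 3 Main results

Throughout, $\alpha=2/(3p-1)$.

**Theorem 3.1** *For each $p\ge2$ there is $c>0$ for which the following hold on $\mathcal P(p,L,k,R)$.*

(i) *Let $0<\varepsilon\le cLR^p$, $0<\delta\le cR$ and $\varepsilon/\delta\le k\le\infty$. The optimal worst-case number of calls for finding an $(\varepsilon,\delta)$-solution is*
$$\Theta(X),\qquad X=\min\left\{\frac{kR^2}{\varepsilon\delta},\ \Big(\frac{LR^{p+1}}{\varepsilon\delta}\Big)^{\alpha}\right\},\tag{3.1}$$
*for deterministic and for randomized methods.*

(ii) *If $\varepsilon\ge LR^p$, one call suffices, even for $\delta=0$.*

We first construct the method. Its basic step approximates a resolvent.

**Lemma 3.2** *Let $\mu\ge0$, $\lambda,r>0$ and $\lambda Lr^{p-1}\le1/4$. Given $\xi\in H_1\times H_2$, put $z^+=(I+\lambda M_\mu)^{-1}\xi$. From any $u_0\in\Omega$, at most $2+4\|u_0-z^+\|^2/r^2$ calls produce $z\in\Omega$ and $w\in M_\mu z$ with*
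$$\|z-\xi+\lambda w\|\le r,\qquad\|z-z^+\|\le r.$$

*Proof* Given $u_i\in\Omega$, call the oracle there and define
$$B_i(z)=z-\xi+\lambda\big(F_{u_i}(z)+Kz+\mu(z-\bar z)\big).$$
By (2.1), $B_i$ is $\frac34$-strongly monotone on $\Omega(u_i,r)$. Let $v_i$ solve the variational inequality for $B_i$ on this set. Since $\Omega$ contains the center of the ball, the normal cones add. Thus
$$B_i(v_i)+n_i=t_i(u_i-v_i),\qquad n_i\in N_\Omega v_i,\quad t_i\ge0,$$
where $t_i=0$ unless $\|u_i-v_i\|=r$. Call the oracle at $v_i$ and put
$$h_i=t_i(u_i-v_i)+\lambda\big(F(v_i)-F_{u_i}(v_i)\big).$$
Then $h_i\in v_i-\xi+\lambda M_\mu v_i$, and $\|h_i-t_i(u_i-v_i)\|\le r/4$ by (2.1). Strong monotonicity gives
$$\langle h_i,v_i-z^+\rangle\ge\|v_i-z^+\|^2.\tag{3.2}$$

If $\|h_i\|\le r$, return $z=v_i$ and $w=(h_i-v_i+\xi)/\lambda$. By (3.2), $\|z-z^+\|\le r$.

Otherwise $t_i>0$, so $\|u_i-v_i\|=r$. The distance from $h_i$ to the ray through $u_i-v_i$ is less than $\|h_i\|/4$. Hence $\langle h_i,u_i-v_i\rangle\ge\frac34r\|h_i\|$, and (3.2) yields $\langle h_i,u_i-z^+\rangle\ge\frac34r\|h_i\|$. Set $u_{i+1}=P_\Omega(u_i-rh_i/\|h_i\|)$. Then
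$$\|u_{i+1}-z^+\|^2\le\|u_i-z^+\|^2-r^2/2 .$$
There are therefore at most $1+2\|u_0-z^+\|^2/r^2$ passes, each with two calls. □

**Lemma 3.3** *Let $\mu,\rho>0$, $w_0\in M_\mu z_0$ and $\|w_0\|\le\mu\rho$. With $O(1+(L\rho^{p-1}/\mu)^\alpha)$ calls one can find $z$ and $w\in M_\mu z$ such that $\|w\|\le\mu\rho/2$.*

*Proof* Put
$$m=\big\lceil32\max\{1,L\rho^{p-1}/\mu\}^\alpha\big\rceil,\quad\tau=8/m,\quad\lambda=\tau/\mu,\quad r=4\rho m^{-3/2}.$$
Then $\lambda Lr^{p-1}=2\cdot4^p(L\rho^{p-1}/\mu)m^{-1/\alpha}\le1/4$. For $n=0,\dots,m-1$, obtain $(z_{n+1},w_{n+1})$ from Lemma 3.2 with $\xi=z_n$ and $u_0=P_\Omega(z_n-\lambda w_n)$.

Write $a_n=\lambda w_n$, $d_n=a_{n+1}-a_n$ and $h_n=z_{n+1}-z_n+a_{n+1}$, so that $\|h_n\|\le r$. Since $M_\mu$ is $\mu$-strongly monotone,
$$\langle d_n,h_n-a_{n+1}\rangle\ge\tau\|h_n-a_{n+1}\|^2 .$$
It follows that
$$\|a_{n+1}\|^2-\|a_n\|^2+\|d_n\|^2+2\tau\|a_{n+1}-h_n\|^2\le2\langle d_n,h_n\rangle\le\tfrac12\|d_n\|^2+2r^2 .$$
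Using $2\|a_{n+1}-h_n\|^2\ge\|a_{n+1}\|^2-2r^2$ and $\tau\le1$, we get
$$(1+\tau)\|a_{n+1}\|^2+\tfrac12\|d_n\|^2\le\|a_n\|^2+4r^2 .$$
We have $\|a_0\|^2\le\tau^2\rho^2=4mr^2$. Summation gives
$$\tau\sum_{n<m}\|a_{n+1}\|^2+\frac12\sum_{n<m}\|d_n\|^2\le2\tau^2\rho^2=8mr^2.\tag{3.3}$$
As $\tau m=8$, some $n$ satisfies $\|a_{n+1}\|\le\tau\rho/2$, that is, $\|w_{n+1}\|\le\mu\rho/2$.

It remains to count calls. Since $z_n-a_n-z_{n+1}=d_n-h_n$, the $n$th use of Lemma 3.2 has $\|u_0-z^+\|\le\|d_n\|+2r$. By (3.3), the total is at most $\sum_{n<m}(34+8\|d_n\|^2/r^2)\le162m$. □

Now put $\mu_j=2^{2-j}LR^{p-1}$. The method generates $z^j=(x^j,y^j)$ and $w^j\in M_{\mu_j}z^j$ as follows.

* **Stage 0.** Apply Lemma 3.2 with $\mu=0$, $\lambda=1/\mu_0$, $\xi=u_0=\bar z$ and $r=R$. From its output $(z,w)$, set $z^0=z$ and $w^0=w+\mu_0(z-\bar z)$.
* **Stage $j\ge1$.** Start from $z^{j-1}$ and $w^{j-1}-\mu_j(z^{j-1}-\bar z)\in M_{\mu_j}z^{j-1}$. Apply Lemma 3.3 with $\mu=\mu_j$ and $\rho=8R,4R,2R,\dots$ in succession. Do this $j+3$ times if $p\ge2$, and three times if $p=1$.

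**Theorem 3.4** *Stages $0,\dots,j$ use $O(2^{j\alpha})$ calls. For $p\ge2$, the sequence $\{x^j\}$ converges strongly to a point of $\Gamma$. If $\varepsilon>0$, $0<\delta\le R$ and $\kappa=\varepsilon/(2\delta)$, the method finds an $(\varepsilon,\delta)$-solution within $O(1+(LR^{p+1}/(\varepsilon\delta))^\alpha)$ calls.*

*Proof* Stage 0 uses at most ten calls and gives $\|w^0\|\le\mu_0R$. Whenever $\|w^j\|\le\mu_jR$, strong monotonicity gives $\|z^j-z_{\mu_j}\|\le R$. By Lemma 2.2,
$$\|z^j-\bar z\|\le3R,\qquad\|z^j-z^*\|\le3R.\tag{3.4}$$
The next stage then starts with a residual of norm at most $5\mu_{j+1}R$, so Lemma 3.3 applies with $\rho=8R$. By induction, $\|w^j\|\le\mu_jR$ for all $j$.

For $p\ge2$ we even have $\|w^j\|\le2^{-j}\mu_jR$. Hence $\|z^j-z_{\mu_j}\|\to0$, and strong convergence follows from Lemmas 2.2 and 2.5. In this case stage $j$ costs
$$O\Big(\sum_{i=0}^{j+2}\big(1+2^{((3-i)(p-1)+j)\alpha}\big)\Big)=O(2^{j\alpha}).$$
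For $p=1$ it costs $O(2^j)$. Summing over the stages proves the first assertion.

Finally, $w=w^j-\mu_j(z^j-\bar z)$ belongs to $Mz^j$, and $\|w\|\le4\mu_jR$. Lemma 2.5 and (3.4) give $\kappa\|Ax^j-y^j\|^2\le12\mu_jR^2$. Once $\mu_j\le\varepsilon\delta/(24R^2)$, we have $\|Ax^j-y^j\|\le\delta$ and $\|w\|\le\varepsilon/2$. By Lemma 2.5, $z^j$ is then an $(\varepsilon,\delta)$-solution. This happens as soon as $2^j\ge96LR^{p+1}/(\varepsilon\delta)$. □

We turn to the lower bound. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. For $u^*\in\ell^2$ define
$$\beta(u)=3\varepsilon\,\chi\big(64\|u-u^*\|^2/R^2\big).$$
There are constants $b_i$, depending only on $i$, with $\|D^i\beta\|\le b_i\varepsilon/R^i$. Put
$$\kappa=\frac{\varepsilon}{2\delta},\qquad\ell=\frac{b_1\varepsilon}{R},\qquad\mu=(4b_1^2+24b_2)\frac{\varepsilon\delta}{R^2}.\tag{3.5}$$
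Then $\ell^2\le\kappa\mu/2$.

**Lemma 3.5** *Let $\varepsilon/\delta\le k<\infty$ and $\delta\le cR$, with $c$ small enough. Let $G:\ell^2\to\ell^2$ be $\mu$-strongly monotone and $(2/k)$-ism, with a zero $u^*$ of norm at most $R/2$. On $C=H_1=\ell^2\times\mathbb R$ and $Q=H_2=\mathbb R$, define*
$$A(u,t)=t,\qquad f(u,t)=\big(G(u),\ \kappa t-\beta(u)\big),\qquad g(y)=\kappa y-3\varepsilon.\tag{3.6}$$
*Then the following hold:*

(i) *$f$ and $g$ are $k$-Lipschitz and $\frac1{2k}$-ism;*

(ii) *$(u^*,6\delta)\in\Gamma$, and this point has norm at most $R$;*

(iii) *$f(u,t)=(G(u),\kappa t)$ whenever $\|u-u^*\|\ge R/8$;*

(iv) *every $(\varepsilon,\delta)$-solution $((u,t),y)$ satisfies $\|u-u^*\|<R/8$.*

*Proof* Let $\Delta$ denote increments between two points $x=(u,t)$ and $x'$, and put $s=\langle\Delta G,\Delta u\rangle\ge\mu\|\Delta u\|^2$. Since $\ell^2\le\kappa\mu/2$ and $\kappa\le k/2$,
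$$\langle\Delta f,\Delta x\rangle\ge s+\kappa(\Delta t)^2-\ell\|\Delta u\||\Delta t|\ge\tfrac12\big(s+\kappa(\Delta t)^2\big),$$
$$\|\Delta f\|^2\le\tfrac k2s+2\kappa^2(\Delta t)^2+2\ell^2\|\Delta u\|^2\le k\big(s+\kappa(\Delta t)^2\big).$$
Thus $f$ is $\frac1{2k}$-ism. Its Lipschitz constant is at most $k/2+\ell$, and $\ell\le b_1ck\le k/2$. The assertions about $g$, and (ii) and (iii), follow by substitution.

An $(\varepsilon,\delta)$-solution satisfies
$$|\kappa t-\beta(u)|\le\varepsilon,\qquad|\kappa y-3\varepsilon|\le\varepsilon,\qquad\kappa|t-y|\le\varepsilon/2.$$
Hence $\beta(u)\ge\varepsilon/2>0$, which proves (iv). □

The bump is invisible until a query comes within $R/8$ of $u^*$, and no acceptable answer lies farther away. It remains to hide $u^*$.

**Theorem 3.6** *Under the assumptions of Theorem 3.1(i), there is $c'>0$, depending only on $p$, with the following property. Every randomized method making at most $c'X$ calls fails with probability at least $3/4$ on some problem of the form (3.6) in $\mathcal P(p,L,k,R)$, with $\bar x=0$. This remains true if $g$ is known and each call returns all derivatives of $f$.*

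*Proof* If $k=\infty$, replace it by a finite value so large that $X$ is unchanged. Let the method make $N$ calls, and regard its output as query number $N+1$. Put
$$m=2N+2,\qquad a=\frac R{2\sqrt m},\qquad\theta=\frac a{8m},\qquad\sigma=4m\mu .$$
Fix a smooth function $\varphi_0$ with $0\le\varphi_0'\le1$, $\varphi_0=0$ on $(-\infty,1]$ and $\varphi_0'=1$ on $[2,\infty)$. Let $\varphi(t)=\theta\varphi_0(t/\theta)$. Then
$$t-2\theta\le\varphi(t)\le\max\{t,0\},\qquad|\varphi^{(p)}|=O(\theta^{1-p}).$$
For orthonormal vectors $e_1,\dots,e_m$, to be chosen later, write $u_j=\langle u,e_j\rangle$ and define
$$G(u)=\mu u+\sigma\Big(u-ae_1-\sum_{j=1}^{m-1}\varphi(u_j)e_{j+1}\Big).\tag{3.7}$$

*The zero of $G$.* It lies in the span of the $e_j$. With $q=\sigma/(\sigma+\mu)$, its coordinates satisfy $u_1^*=qa$ and $u^*_{j+1}=q\varphi(u_j^*)$. These numbers lie in $[0,a]$, and $1-q\le1/(4m)$. Therefore $u_1^*\ge a-a/(4m)$ and
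$$u^*_{j+1}\ge u_j^*-2\theta-\frac a{4m}=u_j^*-\frac a{2m}.$$
So $a/2\le u_j^*\le a$ for all $j$, and $\|u^*\|\le R/2$. Moreover,
$$|u_j|<\theta\ \text{ for all }j>m/2\quad\Longrightarrow\quad\|u-u^*\|\ge\frac{3a}8\sqrt{\frac m2}>\frac R8.\tag{3.8}$$

*Membership in the class.* We have $G=\mu I+\sigma(I-S)$ with $S$ nonexpansive. Hence $G$ is $\mu$-strongly monotone and $(\mu+2\sigma)^{-1}$-ism. Also
$$\|D^pG\|\le\sigma\sup|\varphi^{(p)}|=O\big(\mu R^{1-p}m^{(3p-1)/2}\big).$$
By (3.5), there is $c_1>0$, depending only on $p$, such that $m\le c_1X$ implies $\mu+2\sigma\le k/2$ and $\|D^pG\|\le L/2$. For small $c$ we also have $\|D^p\beta\|\le b_pcL\le L/2$. Lemma 3.5 then places (3.6) in $\mathcal P(p,L,k,R)$.

Since $X\ge c^{-2\alpha}$, we may assume $c_1X\ge4$. With $c'=c_1/4$, the inequality $N\le c'X$ gives $m\le c_1X$.

*Choice of the vectors.* Let $G_n$ be (3.7) with the sum restricted to $j<n$. It involves only $e_1,\dots,e_n$. Simulate the method, answering its $n$th call with the mapping $(G_n(u),\kappa t)$. The $\ell^2$-component $u^{(n)}$ of the $n$th query is then a random vector determined by the random seed and $e_1,\dots,e_{n-1}$.

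The coordinates of any random vector in $\ell^2$ tend to zero almost surely. We can therefore choose $e_1,\dots,e_m$ successively, as distinct standard basis vectors, so that
$$\mathbb P\big(|\langle u^{(i)},e_n\rangle|<\theta/2\ \text{ for all }i\le\min\{n,N+1\}\big)\ge1-\frac1{4m}$$
for each $n$. With probability at least $3/4$, all these events occur.

In that case $|u^{(i)}_j|<\theta/2$ for all $j\ge i$. So $G=G_i$ near $u^{(i)}$, and $\beta=0$ near $u^{(i)}$ by (3.8). By induction, the simulated run is the true run on (3.6). Its output fails, by (3.8) and Lemma 3.5(iv). □

*Proof of Theorem 3.1* For (i), apply Theorem 3.4 with the given $p$, or with $p=1$ and $L=k$, whichever is cheaper. Theorem 3.6 gives the lower bound.

For (ii), call the oracle at $\bar z=(\bar x,\bar y)$ and form the Taylor polynomials $\tilde f,\tilde g$. Choose $x\in C$ with $Ax\in Q$, $\|x-\bar x\|\le R$ and $\|Ax-\bar y\|\le R$, such that
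$$\operatorname{dist}(0,\tilde f(x)+N_Cx)\le LR^p/2,\qquad\operatorname{dist}(0,\tilde g(Ax)+N_Q(Ax))\le LR^p/2 .$$
Such a point exists, because $x^*$ is one. By Taylor's formula, $(x,Ax)$ is an $(LR^p,0)$-solution. □

**Remark 3.7**

(i) Let $k=\infty$ and $\varepsilon\le cLR^p$. Letting $\delta\downarrow0$ in Theorem 3.6 shows that no number of calls depending only on $p,L,R,\varepsilon$ guarantees $\|f(x)\|\le\varepsilon$ and $\|g(Ax)\|\le\varepsilon$ on unconstrained problems. For a single variational inequality such a bound exists.

(ii) Both mappings in the hard problems are inverse strongly monotone. The lower bound therefore holds within the setting of Theorem 1.1.

## 4 Application

We first measure accuracy at a single point. Let $k<\infty$, suppose that $g$ is $k$-Lipschitz on all of $H_2$, and define for $x\in C$
$$\operatorname{Res}(x)=k\max\big\{\|x-P_C(x-f(x)/k)\|,\ \|Ax-P_Q(Ax-g(Ax)/k)\|\big\}.$$
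Without constraints, this is $\max\{\|f(x)\|,\|g(Ax)\|\}$. Below, $c>0$ is a sufficiently small constant depending only on $p$.

**Theorem 4.1** *Let $p\ge2$ and $0<\varepsilon\le c\min\{kR,LR^p\}$. On the problems of $\mathcal P(p,L,k,R)$ just described, the optimal number of calls for reaching $\operatorname{Res}(x)\le\varepsilon$ is*
$$\Theta\Big(\min\big\{(kR/\varepsilon)^2,\ (kLR^{p+1}/\varepsilon^2)^{2/(3p-1)}\big\}\Big).$$

*Proof* For $y\in Q$ and $n\in N_Qy$ we have $y=P_Q(y+n/k)$. Hence
$$k\|y-P_Q(y-g(y)/k)\|\le\operatorname{dist}(0,g(y)+N_Qy),$$
and the same holds for $f$. The mapping $I-P_Q(I-g/k)$ is $3$-Lipschitz. So an $(\varepsilon/4,\varepsilon/(4k))$-solution satisfies $\operatorname{Res}(x)\le\varepsilon$, and Theorem 3.4 gives the upper bound.

On (3.6), $\operatorname{Res}(x)\le\varepsilon$ says that $(x,Ax)$ is an $(\varepsilon,0)$-solution. Apply Theorem 3.6 with $\delta=\varepsilon/k$. □

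Next we consider the other problem studied in [5]: find $x\in\mathrm{VI}(C,f)$ with $Ax\in\operatorname{Fix}(T)$.

**Theorem 4.2** *Let $p\ge2$, let $f,A$ be as in $\mathcal P(p,L,\infty,R)$, and let $T:H_2\to H_2$ be a known nonexpansive mapping whose use is not charged. Suppose that a solution lies within $R$ of $\bar x$. For $0<\varepsilon\le cLR^p$ and $0<\delta\le cR$, finding $x\in C$ with*
$$\operatorname{dist}(0,f(x)+N_Cx)\le\varepsilon,\qquad\|Ax-TAx\|\le\delta$$
*takes $\Theta((LR^{p+1}/(\varepsilon\delta))^\alpha)$ calls in the worst case.*

*Proof* Take $Q=H_2$ and $g=(\varepsilon/\delta)(I-T)$. In Lemma 3.2, expand only $f$ and keep $g$ exact. Then (2.1), and hence Theorem 3.4, remain valid. An $(\varepsilon/3,\delta/3)$-solution has the required properties.

For the lower bound, the mapping $g$ in (3.6) equals $\kappa(I-T)$ with $T\equiv6\delta$. Any acceptable $x$ makes $(x,Ax)$ an $(\varepsilon,\delta)$-solution, so Theorem 3.6 applies. □

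Large problems often allow only Jacobian-vector products. A *matrix-free call* at a point $x$ and a vector $v$ returns $f(x)$, $Df(x)v$ and $Df(x)^*v$, together with the same data for $g$ at a second point and vector. The transposed products help for nearly affine problems, but in the worst case this gain is lost once the nonlinearity exceeds a constant multiple of $\varepsilon$.

**Theorem 4.3** *Consider the problems in $\mathcal P(2,L,k,R)$ with $C=H_1$, $Q=H_2$ and $k<\infty$. Let $0<\varepsilon\le ckR$, and require $\operatorname{Res}(x)\le\varepsilon$.*

(i) *If $LR^2\le\varepsilon/2$, then $O(kR/\varepsilon)$ matrix-free calls suffice.*

(ii) *If $LR^2\ge\varepsilon/c$, the optimal number of matrix-free calls for deterministic methods is $\Theta((kR/\varepsilon)^2)$.*

*Proof* (i) Let $\tilde f,\tilde g$ be the linearizations at $\bar x,A\bar x$. Minimize $J(x)=\|\tilde f(x)\|^2+\|\tilde g(Ax)\|^2$ over $\|x-\bar x\|\le R$. We have $J(x^*)\le\varepsilon^2/8$. The gradient of $J$ is $4k^2$-Lipschitz and costs two calls. After $n$ steps, the accelerated projected gradient method [18] gives
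$$J(x)\le\varepsilon^2/8+8k^2R^2/(n+1)^2.$$
For $n\ge8kR/\varepsilon$ this is at most $\varepsilon^2/4$, and so $\operatorname{Res}(x)\le\varepsilon/2+\varepsilon/4$.

(ii) The upper bound follows from Theorem 3.4 with $p=1$, as in Theorem 4.1. For the lower bound, repeat the proof of Theorem 3.6 with $\delta=\varepsilon/k$ and $\varphi(t)=t$. The bounds on $u^*$ and (3.8) persist. Now $G$ is affine, so the only restriction on $m$ is $(8m+1)\mu\le k/2$. This permits $m$ of order $(kR/\varepsilon)^2$.

Choose $e_n$ orthogonal to $e_1,\dots,e_{n-1}$ and to the $\ell^2$-components of all points and vectors in the first $\min\{n,N+1\}$ queries. The linear operator $G-G_i$ and its adjoint vanish on vectors orthogonal to $e_i,\dots,e_m$. Hence the simulated answers are the true ones, and the output fails as before. □

Finally, we treat the split minimization problem [5, Theorem 4.8]. Here $f=\nabla\phi_1$ and $g=\nabla\phi_2$, with $\phi_1$ convex on $C$ and $\phi_2$ convex on $Q$. Calls may also return function values.

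**Theorem 4.4** *Consider the split minimization problems in $\mathcal P(p,L,k,R)$, under the assumptions of Theorem 3.1(i). Put*
$$Y=\big(LR^{p+1}/(\varepsilon\delta)\big)^{2/(3p+1)}.$$
*A deterministic method finds an $(\varepsilon,\delta)$-solution with $O(Y)$ calls. Every randomized method needs at least a constant multiple of $\min\{Y,(kR^2/(\varepsilon\delta))^{1/2}\}$ calls in the worst case.*

*In the setting of Theorem 4.1, with $k,L,R$ fixed, the optimal number of calls for $\operatorname{Res}(x)\le\varepsilon$ is therefore $\Theta((kLR^{p+1}/\varepsilon^2)^{2/(3p+1)})$ for all sufficiently small $\varepsilon$.*

*Proof* *Upper bound.* The elements of $M_\mu z$ are subgradients on $\Omega$ of
$$\Psi(z)=\phi_1(x)+\phi_2(y)+\tfrac\kappa2\|Ax-y\|^2+\tfrac\mu2\|z-\bar z\|^2 .$$
Write $E(z)=\Psi(z)-\Psi(z_\mu)$. We replace Lemma 3.3 by a procedure, based on [11, 14], that passes from $E(z_0)\le\mu\rho^2/2$ to $E(z)\le\mu\rho^2/8$. Put
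$$m=\big\lceil4\max\{1,L\rho^{p-1}/\mu\}^{2/(3p+1)}\big\rceil,\quad\lambda=\frac4{\mu m^2},\quad r=\frac\rho{\sqrt{6m^3}},\quad\omega_n=\frac{\lambda(n+m)^2}4 .$$
Then $\lambda Lr^{p-1}\le1/4$, and $s_n=\omega_{n+1}-\omega_n$ satisfies $s_n^2\le\lambda\omega_{n+1}$.

Start with $v_0=z_0$. For $n<3m$, let $\xi_n=(\omega_nz_n+s_nv_n)/\omega_{n+1}$. Obtain $(z_{n+1},w_{n+1})$ from Lemma 3.2 with $\xi=\xi_n$ and $u_0=P_\Omega\xi_n$, and set $v_{n+1}=v_n-s_nw_{n+1}$.

Let $V_n=\omega_nE(z_n)+\frac12\|v_n-z_\mu\|^2$. The subgradient inequality at $z_{n+1}$, tested at $z_n$ and $z_\mu$, gives
$$V_{n+1}-V_n\le\omega_{n+1}\Big(\langle w_{n+1},z_{n+1}-\xi_n\rangle+\frac\lambda2\|w_{n+1}\|^2\Big)\le\frac{\omega_{n+1}}{2\lambda}\big(r^2-\|z_{n+1}-\xi_n\|^2\big).$$
Since $V_0\le\rho^2$ and $m^2/4\le\omega_{n+1}/\lambda\le4m^2$,
$$V_{3m}+\frac{m^2}8\sum_{n<3m}\|z_{n+1}-\xi_n\|^2\le2\rho^2 .$$
As $\omega_{3m}=16/\mu$, we obtain $E(z_{3m})\le\mu\rho^2/8$. The displayed sum of squares is at most $96mr^2$, and $\|u_0-z^+\|\le\|z_{n+1}-\xi_n\|+r$ in step $n$. The procedure therefore uses $O(m)$ calls.

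At the start of stage $j$, the residual bound $8\mu_jR$ implies $E\le\mu_j(8R)^2/2$. After $j+3$ applications of the procedure, we have a point within $2^{-j}R$ of $z_{\mu_j}$. From it, apply Lemma 3.2 with $\mu=0$, $\lambda=1/\mu_j$, $\xi=\bar z$ and $r=2^{-j}R$. This is allowed because $p\ge2$, and it costs at most six calls. As in stage 0, it gives $w^j\in M_{\mu_j}z^j$ with $\|w^j\|\le2^{-j}\mu_jR$. The proof of Theorem 3.4 now applies with the exponent $2/(3p+1)$.

*Lower bound.* As before, we may take $k<\infty$. Keep (3.5) and $m,a,\theta,\varphi$ from Theorem 3.6, but take $\sigma=4m^2\mu$. With $\Phi(t)=\int_0^t\varphi$ and the convention $u_0=a$, let
$$\psi(u)=\frac\mu2\|u\|^2+\sigma\sum_{j=0}^{m-1}\Phi(u_j-u_{j+1}).$$
Its minimizer $u^*$ lies in the span of the $e_j$. Clipping coordinates to $[0,a]$ does not increase $\psi$, so $0\le u_j^*\le a$. Summing the optimality conditions gives
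$$\sigma\varphi(u_j^*-u_{j+1}^*)=\mu\sum_{i>j}u_i^*\le\mu ma .$$
Thus $u_j^*-u_{j+1}^*\le a/(2m)$. Again $a/2\le u_j^*\le a$, and (3.8) holds.

Take $C=\ell^2\times[0,12\delta]$, $Q=\mathbb R$, $\bar x=0$, $A(u,t)=t$ and
$$\phi_1(u,t)=\psi(u)+\frac\kappa2t^2-t\beta(u),\qquad\phi_2(y)=\frac\kappa2y^2-3\varepsilon y .$$
By (3.5), $12\delta\|D^2\beta\|\le\mu/2$ and $\ell^2\le\kappa\mu/2$. Hence $\phi_1$ is convex on $C$. Its gradient vanishes at $(u^*,6\delta)$, so this point solves the problem.

For small $c$, the second derivative of $t\beta(u)$ is bounded on $C$ by $k/2$, and its derivative of order $p+1$ by $L/2$. Also
$$\|D^2\psi\|\le17m^2\mu,\qquad\|D^{p+1}\psi\|=O\big(\mu R^{1-p}m^{(3p+1)/2}\big).$$
So the problem belongs to the class whenever $m$ is at most a small constant times $\min\{Y,(kR^2/(\varepsilon\delta))^{1/2}\}$.

An $(\varepsilon,\delta)$-solution has $y\in[4\delta,8\delta]$ and $t\in[3\delta,9\delta]$. The constraint on $t$ is inactive, and $\beta(u)>0$ follows as in Lemma 3.5. If $|u_j|<\theta/2$ for all $j\ge i$, the terms of $\psi$ with $j\ge i$ vanish near $u$, and the remaining terms involve only $e_1,\dots,e_i$. The simulation in Theorem 3.6 therefore applies.

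For the last assertion, take $\delta=\varepsilon/k$. The upper bound follows as in Theorem 4.1. On the hard problem, $\operatorname{Res}(u,t)\le\varepsilon$ forces $t\in[4\delta,8\delta]$. The projection defining $\operatorname{Res}$ is then inactive, so $|\kappa t-\beta(u)|\le\varepsilon$ and again $\beta(u)>0$. Since $4/(3p+1)<1$, the minimum in the lower bound equals $Y$ for small $\varepsilon$. □

## 5 Conclusion

In the range of Theorem 3.1, a smooth monotone SVIP with tolerances $(\varepsilon,\delta)$ has the same complexity exponent as one monotone variational inequality with tolerance $\varepsilon\delta/R$. For smooth data, our results go beyond Theorem 1.1 in three respects:

(i) Both mappings need only be monotone, and the method converges strongly.

(ii) With Jacobians, the number of calls for residual $\varepsilon$ falls from order $\varepsilon^{-2}$ to order $\varepsilon^{-4/5}$. For split minimization it falls to order $\varepsilon^{-4/7}$.

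(iii) These exponents, and their counterparts for every order $p\ge2$, are optimal in the worst case.

The bounds concern oracle calls. They do not include the work of solving the Taylor subproblems, and the lower bounds do not apply in a fixed finite dimension. The lower bound in Theorem 4.3 is proved for deterministic methods only.
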